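\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\rate}{\mathsf{rate}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\p}{\boxtimes}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\newtheorem{definition}[thm]{Definition}

\begin{document}
\title{Limits of Multicut Lower Bounds\\ via Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the graphs on which the zero-error network coding sum rate is a lower bound on the directed multicut, for all orientations, capacities and terminals. It is a lower bound exactly on cacti. On a minor-closed class, it is a lower bound up to a constant exactly when the class omits a chain of hexagons taken from Kelly's planar posets. On every other minor-closed class the rate of $k$ pairs can be $k$ times the multicut, and this happens already in planar acyclic networks of pathwidth three. The bounded case rests on a theorem of Joret et al.\ on poset dimension. We also treat the node-capacitated instances of Blasiak. If the graph, terminals included, has no $K_h$ minor, the largest ratio of rate to multicut is $2^{\Theta(h)}$. For strong products of $k$ instances, in each of which the integral flow, the rate and the multicut agree, the supremum of the ratio is exactly $1/(1-(1-1/k)^k)$.
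\end{abstract}

\section{Introduction}

A multicut in a network with $k$ source-sink pairs is a set of arcs that meets every path from a source to its own sink. The usual way to prove that all multicuts are expensive is to exhibit a large multicommodity flow. In directed networks this can lose a factor close to $k$ \cite{Saks}, or a factor polynomial in the size of the network \cite{CK}.

Blasiak \cite{Blasiak} proposed exhibiting a network code in place of the flow. She found a class of networks, closed under the strong product, on which the coding rate equals the minimum multicut, and used it to compute the multicut of the construction of Saks et al.\ exactly. Some restriction on the network is needed, because a code can beat the multicut by a factor of order $k$ when the sinks overhear each other's messages \cite{HKL04,LiLi}. Her paper raises the question of when the coding rate is a lower bound, and suggests enlarging her class. We ask how far this can go if the hypothesis concerns the underlying graph, or the factors of a product.

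Graph minors have been used to study the advantage of coding over routing, both for multicast \cite{Yin} and for multiple unicast in undirected networks \cite{MinorUndirected}, where an advantage is now known to exist \cite{ZLL}. In undirected networks, however, the rate never exceeds the multicut \cite{HKL06}. The known cut bounds for directed networks \cite{HKL06,KS,KTA} require the cut to separate sources from some of the other sinks too. We are not aware of an earlier characterization of the graphs on which an ordinary multicut suffices.

\subsection{Our Contributions}

The obstruction turns out to be one sequence of planar graphs $Q_1,Q_2,\dots$ of pathwidth at most three (Definition~\ref{def:kelly}). A \emph{cactus} is a graph in which every edge lies on at most one cycle. Our main result has the following consequence.

\begin{thm}\label{thm:intro}
Let $\mathcal G$ be a minor-closed class that contains $K_2$. Let $\gamma_k$ be the supremum of the ratio of coding rate to minimum multicut over directed networks with at most $k$ pairs and underlying graph in $\mathcal G$. Exactly one of the following holds.
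\begin{enumerate}
\item All graphs in $\mathcal G$ are cacti, and $\gamma_k=1$ for all $k$.
\item $\mathcal G$ contains a non-cactus and omits some $Q_j$, and $2\le\gamma_k\le C_{\mathcal G}$ for all $k\ge2$, where $C_{\mathcal G}$ is a constant.
\item $\mathcal G$ contains every $Q_j$, and $\gamma_k=k$ for all $k$.
\end{enumerate}
\end{thm}

To prove it we show that the ratio is at most the dimension of the reachability order left by a multicut. We then show that Kelly's planar orders of large dimension \cite{Kelly}, with one arc added, carry a code of rate $k$ across a multicut of size one. Joret, Micek, Pilipczuk and Walczak \cite{JMPW} proved that these orders are the only obstruction to bounded dimension in a minor-closed class, and we use their theorem as a black box. The first case reduces to an inequality for a cycle. Coding on bidirectional rings was studied by Savari and Kramer \cite{SK}, so we claim no priority for that inequality, but we prove it directly.

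We then turn to Blasiak's model, in which only the arcs at the terminals are directed. Here any excluded minor is enough. If the graph together with its terminals has no $K_h$ minor, the worst ratio is $2^{\Theta(h)}$ (Theorem~\ref{thm:node}).

Finally, her equality for products assumes that there are only as many source-attached nodes, and only as many sink-attached nodes, as disjoint paths. Without this assumption equality can fail, even if the integral flow, the rate and the multicut agree in every factor. We find the exact loss for each number of factors, and it tends to $e/(e-1)$ (Theorem~\ref{thm:product}).

Our upper bounds hold for nonlinear codes, and our examples use linear ones.

\section{Preliminaries}

A \emph{network} $N$ consists of a digraph $D$, arc capacities $c(e)\in[0,\infty]$, and pairs $(s_i,t_i)$ with $s_i\ne t_i$. We write $\cut(N)$ for the least capacity of a multicut. A vertex is considered to reach itself.

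\begin{definition}
A \emph{code} of block length $\ell$ has independent messages $X_i$, each uniform on a finite set and known at $s_i$, and a fixed finite sequence of transmissions. A transmission sends along a prescribed arc a symbol from a prescribed finite alphabet. The symbol is a function of the messages at the tail and the symbols the tail has received so far. The logarithms of the alphabet sizes used on an arc $e$ sum to at most $\ell c(e)$, and each $t_i$ recovers $X_i$ without error. Put $r_i=H(X_i)/\ell$. The \emph{coding rate} $\rate(N)$ is the supremum of $\sum_i r_i$ over all codes.
\end{definition}

A code remains a code when vertices are identified. It can also be restricted to a subset of the pairs, with their rates unchanged, by fixing the other messages.

\begin{definition}
A network is \emph{on} a simple graph $G$ if its capacities are finite and each arc joins two adjacent vertices of $G$. Let $\gamma_k(G)$ be the least $\gamma\ge0$ such that $\rate(N)\le\gamma\,\cut(N)$ for all networks on $G$ with at most $k$ pairs, and let $\gamma(G)=\sup_k\gamma_k(G)$.
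\end{definition}

Arcs of capacity zero affect neither quantity, so we may assume that both arcs of every edge are present.

\begin{definition}\label{def:kelly}
The graph $Q_k$ has vertices $u_0,\dots,u_k$, $v_0,\dots,v_k$, $s_1,\dots,s_k$ and $t_1,\dots,t_k$. It is the union of the edge $u_0v_0$ and the hexagons
$$u_{i-1}\,u_i\,s_i\,v_{i-1}\,v_i\,t_i\qquad(1\le i\le k).$$
Let $\kappa(G)$ be the largest $k$ such that $Q_k$ is a minor of $G$, or $0$ if there is none.
\end{definition}

The \emph{dimension} of a finite poset is the least number of linear extensions whose intersection is the poset. Its \emph{cover graph} joins $x$ and $y$ when $x<y$ with no element between them. The graph $Q_k-u_0v_0$ is the cover graph of the poset called $\mathrm{Kelly}_{k+2}$ in \cite{JMPW}.

\begin{thm}[{\cite[Theorem 3]{JMPW}}]\label{thm:jmpw}
If a minor-closed class omits $Q_k-u_0v_0$ for some $k$, then the posets with cover graphs in the class have bounded dimension.
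\end{thm}

\begin{definition}[\cite{Blasiak}]
A \emph{node-capacitated instance} is an undirected graph $G$ with separate vertices $s_i,t_i$ for each pair, each \emph{attached} to a set of nodes of $G$. To view it as a network, replace each node $v$ by an arc $v^-\to v^+$ of capacity one. Add arcs of infinite capacity $u^+\to v^-$ for adjacent $u,v$, and $s_i\to v^-$ and $v^+\to t_i$ for the attachments. We write $G^*$ for the undirected graph formed by $G$, the terminals and the attachments.
\end{definition}

Multicuts of finite capacity in such an instance are sets of nodes. The \emph{strong product} $N_1\p\cdots\p N_k$ has tuples as nodes. Two distinct tuples are adjacent if they are equal or adjacent in every coordinate. The product has all the pairs of all the factors, and a terminal of $N_j$ is attached to $x$ if it is attached to $x_j$ in $N_j$.

\section{Codes, Cuts and Orders}

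We start from a standard cut bound \cite{HKL06,KS,KTA}.

\begin{lemma}\label{lem:order}
Let $M$ be a set of arcs. Suppose that a set $S$ of pairs is ordered so that, in $D-M$, no source in $S$ reaches its own sink or the sink of an earlier pair. Then every code has $\sum_{i\in S}r_i\le c(M)$.
\end{lemma}

\begin{IEEEproof}
Restrict the code to $S$. By induction on time, everything that a vertex knows is a function of the symbols on $M$ and the messages whose sources reach it in $D-M$. So each message is a function of the symbols on $M$ and the earlier messages. The symbols on $M$ therefore determine all the messages, and their entropy is at most $\ell c(M)$.
\end{IEEEproof}

Taking one pair at a time gives $\gamma_k(G)\le k$. For a set $M$ of arcs, let $P_M$ be the poset of strong components of $D-M$, with $x\le y$ when $x$ reaches $y$.

\begin{lemma}\label{lem:dim}
If $M$ is a multicut of a network $N$ on $G$, then $\rate(N)\le\dim(P_M)\,c(M)$, and the cover graph of $P_M$ is a minor of $G$.
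\end{lemma}

\begin{IEEEproof}
Take $\dim(P_M)$ linear extensions whose intersection is $P_M$. Since $s_i$ does not reach $t_i$, some extension puts the component of $t_i$ strictly below that of $s_i$. Assign the pair to one such extension. Order the pairs assigned to an extension by increasing position of their sources. Each source then lies strictly above its own sink and all earlier sinks, so Lemma~\ref{lem:order} bounds their total rate by $c(M)$.

For the second claim, strong components are connected in $G$, and a cover relation between two of them is witnessed by an arc.
\end{IEEEproof}

\begin{obs}\label{obs:minor}
If $H$ is a minor of $G$, then $\gamma_k(H)\le\gamma_k(G)$.
\end{obs}

\begin{IEEEproof}
Take a network on $H$ with total capacity $C$. Copy the capacities of each edge of $H$ to one corresponding edge of $G$. Give capacity $C$ to all arcs inside branch sets, and zero to the remaining arcs. One vertex of each branch set holds its terminals and does its computation, and the others relay symbols. The rate does not decrease and the multicut does not increase.
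\end{IEEEproof}

\section{Excluded Minors in Directed Networks}

\begin{thm}\label{thm:main}
There is a function $F$ such that the following hold for every graph $G$.
\begin{enumerate}
\item If $G$ is a cactus then $\gamma(G)\le1$. Otherwise $\gamma_2(G)=2$.
\item $\gamma_k(G)=k$ for $1\le k\le\kappa(G)$. The graph $Q_k$ is planar, has pathwidth at most three, and carries an acyclic unit-capacity network with $k$ pairs, multicut $1$ and rate $k$.
\item $\gamma(G)\le F(\kappa(G))$.
\end{enumerate}
Every nondecreasing $F$ with property 3 satisfies $F(m)\ge\binom{2m}{m}$ for $m\ge1$.
\end{thm}

Theorem~\ref{thm:intro} follows at once. For small classes, Lemma~\ref{lem:dim} also gives explicit constants, because a poset has dimension at most $4$ if its cover graph is outerplanar \cite{FTW}, and at most $12$ if its cover graph has treewidth at most two \cite{Seweryn}.

\begin{cor}
The ratio of coding rate to multicut is at most $4$ on outerplanar graphs and at most $12$ on graphs of treewidth two. On graphs of treewidth three it can equal the number of pairs.
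\end{cor}

The first part of the theorem uses the following lemma, which we prove afterwards.

\begin{lemma}\label{lem:cycle}
If $M$ is a multicut of a network on a cycle, then every code has $\sum_i r_i\le c(M)$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]

\noindent\textbf{Cacti.}
Let $M$ be a multicut of a network on a cactus. Pairs that lie in different components have rate zero, so we may assume that the cactus is connected. For a block $B$, let $\pi_B(v)$ be the vertex of $B$ nearest to $v$. All paths from $s_i$ to $t_i$ cross the same sequence of blocks, entering each block $B$ at $\pi_B(s_i)$ and leaving it at $\pi_B(t_i)$. In one of these blocks $M$ must meet all directed paths from $\pi_B(s_i)$ to $\pi_B(t_i)$. Assign the pair to such a block.

Restrict a code to the pairs assigned to $B$, and identify every $v$ with $\pi_B(v)$. This gives a code on $B$ for which the set $M_B$ of arcs of $M$ in $B$ is a multicut. Its total rate is at most $c(M_B)$. For a cycle this is Lemma~\ref{lem:cycle}, and for a single edge it is Lemma~\ref{lem:order} applied to each direction. Now sum over the blocks.

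A graph that is not a cactus contains three internally disjoint paths between two vertices, so it has $K_4$ minus an edge as a minor. On that graph take the unit arcs $a\to u$, $b\to u$, $u\to v$, $v\to a$, $v\to b$ and the pairs $(a,b)$ and $(b,a)$. The arc $u\to v$ is a multicut. Sending the sum of the two messages across it, and on to $a$ and $b$, gives rate $2$. Apply Observation~\ref{obs:minor}.

\noindent\textbf{A code on $Q_k$.}
Hexagon $i+1$ meets the earlier ones only in $u_i$ and $v_i$, which lie on hexagon $i$. So it can be drawn around hexagon $i$, and the edge $u_0v_0$ can be drawn inside the first hexagon. Thus $Q_k$ is planar. Listing, for $i=1,\dots,k$, the bags
\begin{gather*}
\{u_{i-1},v_{i-1},u_i,s_i\},\quad\{u_{i-1},v_{i-1},u_i,v_i\},\\
\{u_{i-1},u_i,v_i,t_i\}
\end{gather*}
gives a path decomposition of width three.

Give unit capacity to $v_0\to u_0$ and to the arcs
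\begin{gather*}
u_{i-1}\to u_i,\qquad s_i\to u_i,\qquad u_{i-1}\to t_i,\\
v_i\to v_{i-1},\qquad s_i\to v_{i-1},\qquad v_i\to t_i.
\end{gather*}
The sources, then $v_k,\dots,v_0,u_0,\dots,u_k$, then the sinks form a topological order. Without the arc $v_0\to u_0$, the source $s_i$ reaches $u_j$ only for $j\ge i$, and $v_j$ only for $j<i$. It therefore misses both in-neighbors of $t_i$, and the minimum multicut is $1$.

Let each $X_i$ be a bit, and put $\sigma_j=\sum_{i>j}X_i$ modulo $2$. Both $v_j$ and $u_j$ send $\sigma_j$. The vertex $v_k$ sends $0$, and $v_{i-1}$ computes $\sigma_i+X_i$. Then $u_0$ copies $\sigma_0$, and $u_i$ computes $\sigma_{i-1}+X_i$. The sink $t_i$ obtains $\sigma_{i-1}+\sigma_i=X_i$. The rate is $k$, and Observation~\ref{obs:minor} completes part 2.

\noindent\textbf{The upper bound.}
The graphs with $\kappa\le m$ form a minor-closed class. This class omits $Q_{m+2}-u_0v_0$. Indeed, contracting the path $u_1u_0t_1v_1$ of that graph to one edge and deleting $s_1$ and $v_0$ leaves $Q_{m+1}$. Theorem~\ref{thm:jmpw} gives a bound $F(m)$ on the dimension of posets with cover graphs in the class, and Lemma~\ref{lem:dim} gives part 3.

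\noindent\textbf{The growth of $F$.}
Take a set $Z$ of $2m$ vertices, a unit arc $u\to v$, and a pair $(s_A,t_A)$ for every $m$-subset $A$ of $Z$. Add arcs of large capacity from $s_A$ to $A\cup\{u\}$, and from $(Z\setminus A)\cup\{v\}$ to $t_A$. The arc $u\to v$ is a multicut. For $B\ne A$, the sink $t_A$ can learn $X_B$ through a vertex of $B\setminus A$. So sending the sum of all messages across $u\to v$ gives rate $\binom{2m}{m}$.

This graph, and hence each of its minors, has a vertex cover of size at most $2m+2$. The graph $Q_k$ has a matching of size $2k+1$, formed by $u_0v_0$ and the edges $s_iu_i$ and $t_iv_i$. Hence $\kappa\le m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cycle}]
Assume that both arcs of each edge are present. If both arcs of an edge $uv$ are in $M$, subdivide the edge by a vertex $z$. Let $u\to z$ and $v\to z$ take over the two capacities and the two places in $M$, and give large capacity to the arcs leaving $z$. Thus we may assume that each edge has at most one arc in $M$. We use induction on $|M|$.

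Read $M$ as a cyclic word, with a letter $+$ for each clockwise arc and a letter $-$ for each counterclockwise arc. Let there be $p$ letters $+$ and $q$ letters $-$. The edges of the clockwise path from $s_i$ to $t_i$ determine an interval $I_i$ of the word. A subset of $M$ cuts pair $i$ exactly when it has a $+$ inside $I_i$ and a $-$ outside $I_i$. We may assume that there is at least one pair and, by reflection, that $p\ge q\ge1$.

If $q=1$, then $D-M$ has a directed Hamiltonian path. Order the pairs by the positions of their sources on it. Each source reaches all later sources, so none of those can reach its sink, and Lemma~\ref{lem:order} applies. From now on $q\ge2$, and the word has $2m$ maximal runs.

\noindent\textbf{Splitting the multicut.}
Let $e$ be a $+$ and $f$ a $-$. If each pair is cut by $\{e,f\}$ or by $M\setminus\{e,f\}$, we divide the pairs accordingly and finish by induction. A pair $i$ that is cut by neither satisfies one of two conditions:
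\begin{enumerate}
\item[(A)] $e$ is the only $+$ inside $I_i$, and $f$ is inside $I_i$;
\item[(B)] $f$ is the only $-$ outside $I_i$, and $e$ is outside $I_i$.
\end{enumerate}

If $m=1$, let $e$ and $f$ be the first letters of the two runs. An interval that contains both contains a whole run. So (A) would leave no $-$ outside $I_i$, and (B) would leave no $+$ inside it. Neither is possible.

Let $m\ge2$. Condition (A) requires $e$ to be the nearest $+$ on one side of $f$, which holds for at most $2q$ choices of $(e,f)$. Likewise (B) requires $f$ to be the nearest $-$ on one side of $e$, which holds for at most $2p$ choices. The $2m$ choices with $e$ and $f$ consecutive are counted twice. So a good choice exists if $pq>2p+2q-2m$, that is, if
$$(p-2)(q-2)>4-2m.$$
Since $p\ge q\ge m$, this holds unless $m=q=2$.

\noindent\textbf{The case $m=q=2$.}
Contract the edges that have no arc in $M$. This does not change reachability in $D-M$. The cycle becomes $x_0,\dots,x_a,y_0,\dots,y_b$ with $a,b\ge1$, and $M$ consists of
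$$x_j\to x_{j-1},\quad y_j\to y_{j-1},\quad x_a\to y_0,\quad y_b\to x_0 .$$
Let $W_v$ denote the messages with source $v$. Put $Z=(W_{x_0},W_{y_0})$, $U_j=(W_{x_1},\dots,W_{x_j})$, $U=U_a$ and $U'=(W_{y_1},\dots,W_{y_b})$. Call the four arcs that enter $x_0$ or $y_0$ \emph{public}. Let $\Pi$ be the sequence of symbols on them, and let $\Pi_{<\tau}$ be its part before time $\tau$.

Everything sent by $x_0$ and $y_0$ is determined by $Z$ and the earlier public symbols. Hence what $x_1,\dots,x_a$ know before time $\tau$ is a function of $(Z,\Pi_{<\tau},U)$, and what $y_1,\dots,y_b$ know is a function of $(Z,\Pi_{<\tau},U')$. As in any two-party protocol, the values of $(U,U')$ consistent with given $Z$ and $\Pi_{<\tau}$ form a product set. Therefore
\begin{equation}\label{eq:rect}
U\text{ and }U'\text{ are independent given }Z,\Pi_{<\tau},
\end{equation}
and the same holds given $Z,\Pi$.

Let $Y_\tau$ be the symbol sent at time $\tau$. If its arc is public, put $\alpha_\tau=H(Y_\tau\mid Z,\Pi_{<\tau})$. If its arc is $x_j\to x_{j-1}$ with $j\ge2$, define $\alpha_\tau$ by conditioning also on $U_{j-1}$ and on the earlier symbols of that arc. Treat $y_j\to y_{j-1}$ symmetrically. For $e\in M$ let $\alpha(e)$ be the sum of $\alpha_\tau$ over the symbols on $e$, so that $\alpha(e)\le\ell c(e)$.

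We first show that
\begin{equation}\label{eq:first}
H(U,U')\le\sum_{e\in M}\alpha(e).
\end{equation}
The left side equals
$$H(\Pi\mid Z)+H(U\mid Z,\Pi)+H(U'\mid Z,\Pi),$$
and the first term is the sum of $\alpha$ over the public arcs. Consider a message in $W_{x_j}$ with $j\ge1$. If its sink is outside $\{x_1,\dots,x_a\}$, it is a function of $(Z,\Pi,U')$, and so by \eqref{eq:rect} a function of $(Z,\Pi)$. Otherwise its sink is among $x_1,\dots,x_{j-1}$, because $M$ is a multicut. That set hears only from $x_0$ and along $x_j\to x_{j-1}$. So $H(W_{x_j}\mid Z,\Pi,U_{j-1})$ is zero for $j=1$, and is at most $\alpha(x_j\to x_{j-1})$ for $j\ge2$. Summing over $j$, and doing the same for $U'$, proves \eqref{eq:first}.

Next let $e$ be $x_a\to x_{a-1}$ and let $f$ be $y_b\to x_0$. We show that
\begin{equation}\label{eq:second}
H(W_{y_0})+\alpha(e)+\alpha(f)\le\ell\,(c(e)+c(f)).
\end{equation}
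These are the only arcs that enter $\{x_0,\dots,x_{a-1}\}$. Let $T$ be the symbols on them. The sinks of $W_{y_0}$ lie in this set, since $y_0$ reaches all other vertices in $D-M$. The right side of \eqref{eq:second} is therefore at least
$$H(T\mid W_{x_0},U_{a-1})=H(W_{y_0})+H(T\mid Z,U_{a-1}).$$
Expand the last term as the sum of $H(Y_\tau\mid T_{<\tau},Z,U_{a-1})$ over the symbols of $T$. For a symbol on $e$, conditioning further on $\Pi_{<\tau}$ gives exactly $\alpha_\tau$. For a symbol on $f$, the conditioning variables are functions of $(Z,\Pi_{<\tau},U)$, so the summand is at least $H(Y_\tau\mid Z,\Pi_{<\tau},U)$. This equals $\alpha_\tau$ by \eqref{eq:rect}, because the sender is $y_b$. This proves \eqref{eq:second}.

The symmetric inequality holds for $W_{x_0}$ and the arcs $y_b\to y_{b-1}$ and $x_a\to y_0$. Add both to \eqref{eq:first}, and use $\alpha\le\ell c$ on the remaining arcs of $M$. We obtain $H(Z,U,U')\le\ell c(M)$, as required.
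\end{IEEEproof}

\section{Excluded Minors in Node-Capacitated Instances}

The code on $Q_k$ relies on two long one-way paths, which a node-capacitated instance does not have. The answer changes accordingly.

\begin{thm}\label{thm:node}
Let $h\ge3$. Every node-capacitated instance $N$ for which $G^*$ has no $K_h$ minor satisfies
$$\rate(N)\le O(h^6 4^h)\,\cut(N).$$
There is such an instance with multicut $1$ and rate $2^{\lfloor(h-3)/2\rfloor}$.
\end{thm}

A bound by some function of $h$ can also be obtained from Walczak's theorem on posets of bounded height \cite{Walczak}. To get an exponent linear in $h$ we use an unbalanced orientation, together with the transitive and fraternal pairs of Ne\v{s}et\v{r}il and Ossona de Mendez \cite{NO}. By theorems of Kostochka and Thomason \cite{Kostochka,Thomason}, there is a positive integer $\delta=O(h\sqrt{\log h})$ such that every simple graph with $n$ vertices and no $K_h$ minor has at most $\delta n$ edges. Put $\Delta=\delta(\delta+1)$.

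\begin{lemma}\label{lem:orient}
Let $B$ be a bipartite graph with no $K_h$ minor, whose two sides are called terminals and hubs. Then $B$ has an orientation in which terminals have out-degree at most $h-2$ and hubs have out-degree at most $\Delta$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:node}]

\noindent\textbf{The upper bound.}
Let $M$ be a minimum multicut. Delete $M$ from $G^*$ and contract each component of $G-M$ to a hub. The result is a bipartite minor $B$ of $G^*$. After $M$ is removed, a source reaches a sink exactly when they have a common hub. In particular $s_i$ and $t_i$ have none. Orient $B$ by Lemma~\ref{lem:orient}.

Say that two terminals \emph{conflict} if they have a common hub and at least one of them is an out-neighbor of that hub. We count the conflicts within a set of $n$ terminals. At most $h\Delta n$ come from directed paths of length two. The others join two out-neighbors of one hub. Number the out-neighbors of each hub, and fix $a<b\le\Delta$. Take the hubs whose $a$th and $b$th out-neighbors are both in the set, and contract each into its $a$th. All conflicts of type $(a,b)$ become edges of a minor on $n$ vertices, so there are at most $\delta n$ of them. In total there are at most $(h\Delta+\Delta^2\delta)n=O(h^6)\,n$ conflicts.

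Join two pairs if they have conflicting terminals. Every subgraph of the resulting graph has average degree $O(h^6)$, so the pairs split into $O(h^6)$ classes with no conflict inside a class. Fix a class $S$. A hub adjacent to two terminals of $S$ is an out-neighbor of both.

Color the hubs red or blue, independently and uniformly. Call a pair $i\in S$ \emph{good} if all out-neighbors of $s_i$ are red and all out-neighbors of $t_i$ are blue. These two sets are disjoint and have size at most $h-2$, so $i$ is good with probability at least $4^{2-h}$. No good source has a common hub with a good sink. By Lemma~\ref{lem:order}, the good pairs have total rate at most $|M|$ in any code. Taking expectations gives $\sum_{i\in S}r_i\le4^{h-2}|M|$, and we sum over the classes.

\noindent\textbf{The example.}
Let $d=\lfloor(h-3)/2\rfloor$, and index $2^d$ pairs by the binary strings of length $d$. The graph $G$ has no edges, and has a node $z_w$ for each string $w$ of length at most $d$. The node $z_\emptyset$ is attached to all terminals. For nonempty $w$, the node $z_w$ is attached to the sources with prefix $w$, and to the sinks whose prefix is $w$ with its last bit flipped.

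The set $\{z_\emptyset\}$ is a minimum multicut. Let each node send the sum of the bits of its sources. Sink $t_i$ receives the sum of all the bits, and $d$ partial sums whose index sets partition the strings other than $i$. So it recovers $X_i$.

For a tree decomposition of $G^*$, use the binary tree of strings. The bag at $w$ holds $z_\emptyset$, and holds $z_{v0}$ and $z_{v1}$ for each prefix $v$ of $w$ with $|v|<d$, including $w$ itself if $|w|<d$. For each terminal, hang below the leaf of its string a copy of that leaf's bag with the terminal added. The bags have at most $2d+2<h$ vertices, so there is no $K_h$ minor.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:orient}]
It suffices to find, in each nonempty subgraph, a terminal of degree at most $h-2$ or a hub of degree at most $\Delta$. We then orient its edges outward, delete it and repeat.

Suppose that the subgraph has terminal set $T$ and hub set $Z$, and that every terminal has degree at least $h-1$. Then $Z\ne\emptyset$. Contract the terminals into hubs, one at a time. Each terminal has two neighbors that are not yet adjacent, since otherwise it would form a $K_h$ with $h-1$ of its neighbors. Contracting it into one of these two creates a new edge. We end with a minor on $Z$ that has at least $|T|$ edges, so $|T|\le\delta|Z|$. The subgraph therefore has at most $\delta(|T|+|Z|)\le\Delta|Z|$ edges, and some hub has degree at most $\Delta$.
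\end{IEEEproof}

\section{The Exact Loss in Products}

Call a node-capacitated instance \emph{tight with value $p$} if it has $p$ node-disjoint paths, each from a source to its own sink, and its rate and minimum multicut both equal $p$. Put
$$\theta_k=\frac1{1-(1-1/k)^k}<\frac e{e-1}.$$

\begin{thm}\label{thm:product}
If $N$ is a strong product of $k$ tight instances, then
$$\cut(N)\le\rate(N)\le\theta_k\,\cut(N).$$
For every $k\ge2$ the constant $\theta_k$ is best possible, even for powers of one instance and scalar linear codes.
\end{thm}

In particular, for the strong product, the equality announced in \cite[Theorem I.1]{Blasiak} needs a hypothesis on the attachments, such as the one in \cite[Corollary IV.3]{Blasiak}.

We use the following fact, which is obtained by applying \cite[Theorem IV.1]{Blasiak} one factor at a time. Suppose that $N_j$ has $n_j$ nodes and $p_j$ disjoint source-sink paths, and that exactly $p_j$ nodes are attached to sources and exactly $p_j$ to sinks. Then the multicut and the rate of the product are both at least $\prod_jn_j-\prod_j(n_j-p_j)$.

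\begin{IEEEproof}[Proof of Theorem~\ref{thm:product}]
Let $N_j$ have $n_j$ nodes and value $p_j$. Put $\rho_j=p_j/n_j$, $\rho=\sum_j\rho_j$ and $n=\prod_jn_j$.

\noindent\textbf{The two inequalities.}
In each factor, delete the edges and attachments that its disjoint paths do not use. The fact above now shows that $\cut(N)$ and $\rate(N)$ are at least $n(1-\prod_j(1-\rho_j))$. Fix a minimum multicut $M_j$ of each factor. A path in the product projects to a walk in each factor, so the tuples with $x_j\in M_j$ for some $j$ form a multicut. It has exactly that size. Hence
$$\rate(N)\ge\cut(N)=n\Big(1-\prod_j(1-\rho_j)\Big).$$

Removing all nodes separates every source from every sink, so $\rate(N)\le n$ by Lemma~\ref{lem:order}. Now restrict a code to the pairs of $N_j$. For each node $v$ of $N_j$, identify the vertices $x^-$ with $x_j=v$, and likewise the vertices $x^+$. Besides the arcs of $N_j$, this can create arcs $v^+\to v^-$. They are not needed, because $v^-$ knows everything that $v^+$ knows. We obtain a code for $N_j$ with the block length multiplied by $n/n_j$. So these pairs have total rate at most $n\rho_j$, and $\rate(N)\le n\min(1,\rho)$. By the inequality of the means, and then by concavity and monotonicity in $\rho$,
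$$1-\prod_j(1-\rho_j)\ge1-(1-\rho/k)^k\ge\frac{\min(1,\rho)}{\theta_k}.$$

\noindent\textbf{The constant is best possible.}
For $m\ge2$, let $N_0$ have $m$ pairs, node set $[m]\times[k]$ and no edges. The only sink attached to the node $(i,a)$ is $t_i$. All sources are attached to $(i,1)$, and all sources except $s_i$ are attached to $(i,a)$ for $a\ge2$. The only path from $s_i$ to $t_i$ passes through $(i,1)$, so $r_i\le1$ in every code. Thus $N_0$ is tight with value $m$. Its $k$th power has $n=(mk)^k$ nodes and multicut $n/\theta_k$. We give each of its $km$ pairs the integer rate
$$r=\Big(1-\frac1m\Big)\frac n{mk}.$$
The total is $(1-1/m)n$, which suffices as $m\to\infty$.

Write $(j,i)$ for pair $i$ of factor $j$. Form a matrix $L$ with $r$ rows for each sink and one column for each node. An entry is a distinct indeterminate if the node is attached to the sink, and is zero otherwise. We claim that the columns attached to any one source $(j,i)$ have full row rank.

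Distribute these nodes fractionally among the sinks. Give each node with $x_j=(i,1)$ entirely to sink $(j,i)$, which then receives $n/(mk)$. Divide each node with $x_j\notin\{i\}\times[k]$ equally among the $k$ sinks attached to it. Another sink of factor $j$ receives $n/(mk)$, and a sink of a different factor receives $(1-1/m)n/(mk)$. So every sink receives at least $r$. By Hall's theorem the rows can be matched to distinct columns of this source along nonzero entries. The corresponding minor is a nonzero polynomial, which proves the claim.

As in the algebraic treatment of multicast \cite{KM}, choose values in a large finite field that keep these $km$ minors nonzero. Each source can now encode its message linearly as a vector, supported on its own nodes, whose image under $L$ equals the message in the rows of its own sink and is zero elsewhere. Each node sends the sum of the entries that it receives. Each sink applies its rows of $L$ and obtains its message.
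\end{IEEEproof}

\section{Conclusions and Open Questions}

A hypothesis on the underlying graph alone makes the coding rate a lower bound on the directed multicut only for cacti. Up to a constant, it does so only when some $Q_k$ is excluded as a minor. Planarity and bounded pathwidth are not enough, even together. Products of tight node-capacitated instances behave much better, since the rate is always within $e/(e-1)$ of the multicut.

We do not know the growth of the best function $F$ in Theorem~\ref{thm:main}. Is it $2^{O(m)}$? It would also be interesting to find the exact ratio for treewidth two, which lies between $2$ and $12$, and the base of the exponential in Theorem~\ref{thm:node}. Our results compare the rate and the multicut mainly in one direction, and they do not address Blasiak's question of how much larger than the rate the multicut can be.

\begin{thebibliography}{99}

\bibitem{Saks} M.~Saks, A.~Samorodnitsky, and L.~Zosin, ``A lower bound on the integrality gap for minimum multicut in directed networks,'' \emph{Combinatorica}, vol.~24, 2004.

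\bibitem{CK} J.~Chuzhoy and S.~Khanna, ``Polynomial flow-cut gaps and hardness of directed cut problems,'' \emph{J. ACM}, vol.~56, 2009.

\bibitem{Blasiak} A.~Blasiak, ``Multicut lower bounds via network coding,'' arXiv:1305.3869, 2013.

\bibitem{HKL04} N.~J.~A. Harvey, R.~D. Kleinberg, and A.~R. Lehman, ``Comparing network coding with multicommodity flow for the $k$-pairs communication problem,'' MIT technical report, 2004.

\bibitem{LiLi} Z.~Li and B.~Li, ``Network coding: the case of multiple unicast sessions,'' in \emph{Proc. Allerton}, 2004.

\bibitem{Yin} X.~Yin, Y.~Wang, Z.~Li, X.~Wang, and X.~Xue, ``A graph minor perspective to multicast network coding,'' arXiv:1305.4905, 2013.

\bibitem{MinorUndirected} ``A graph minor characterization of coding advantage in undirected multiple-unicast networks,'' arXiv:2612.33547, 2026.

\bibitem{ZLL} X.~Zhang, B.~Li, and Z.~Li, ``Network coding can beat routing in undirected multiple-unicast networks,'' arXiv:2610.09367, 2026.

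\bibitem{HKL06} N.~J.~A. Harvey, R.~Kleinberg, and A.~R. Lehman, ``On the capacity of information networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{KS} G.~Kramer and S.~Savari, ``Edge-cut bounds on network coding rates,'' \emph{J. Netw. Syst. Manage.}, vol.~14, 2006.

\bibitem{KTA} S.~Kamath, D.~Tse, and V.~Anantharam, ``Generalized network sharing outer bound and the two-unicast problem,'' in \emph{Proc. NetCod}, 2011.

\bibitem{Kelly} D.~Kelly, ``On the dimension of partially ordered sets,'' \emph{Discrete Math.}, vol.~35, 1981.

\bibitem{JMPW} G.~Joret, P.~Micek, M.~Pilipczuk, and B.~Walczak, ``Cliquewidth and dimension,'' in \emph{Proc. SODA}, 2024; arXiv:2308.11950.

\bibitem{SK} S.~Savari and G.~Kramer, ``The multimessage unicast capacity region for bidirectional ring networks,'' in \emph{Proc. ISIT}, 2006.

\bibitem{FTW} S.~Felsner, W.~T. Trotter, and V.~Wiechert, ``The dimension of posets with planar cover graphs,'' \emph{Graphs Combin.}, vol.~31, 2015.

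\bibitem{Seweryn} M.~T. Seweryn, ``Improved bound for the dimension of posets of treewidth two,'' \emph{Discrete Math.}, vol.~343, 2020.

\bibitem{Walczak} B.~Walczak, ``Minors and dimension,'' \emph{J. Combin. Theory Ser. B}, vol.~122, 2017.

\bibitem{NO} J.~Ne\v{s}et\v{r}il and P.~Ossona de Mendez, ``Grad and classes with bounded expansion I. Decompositions,'' \emph{European J. Combin.}, vol.~29, 2008.

\bibitem{Kostochka} A.~V. Kostochka, ``Lower bound of the Hadwiger number of graphs by their average degree,'' \emph{Combinatorica}, vol.~4, 1984.

\bibitem{Thomason} A.~Thomason, ``An extremal function for contractions of graphs,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~95, 1984.

\bibitem{KM} R.~Koetter and M.~M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, 2003.

\end{thebibliography}
\end{document}
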